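\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{=_{\mathcal D}}

\begin{document}

\title{Convergence of the Leakage Queue:\\
A Short Proof for Stationary Net Charge of Finite Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy storage device that loses a fixed fraction $0<\gamma<1$ of its content in every time slot can be described by a {\it leakage queue}. Raeis, Burchard, and Liebeherr proved that, for an i.i.d.\ net charge of finite mean, the stored energy has a limit distribution that is the same for all initial states. We derive this theorem from one two-sided inequality between distribution functions. The proof uses no metric on distributions, fixed point theorem, time reversal, or almost sure limit. It applies to any stationary net charge of finite mean, with finite or infinite capacity. For an i.i.d.\ net charge we recover the original exponential rate. We also give short proofs of the other three theorems of that work, under their original assumptions.
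\end{abstract}

\section{Introduction}
\label{sec:intro}

A battery or flywheel is usually sized by asking how often it will be empty or full in the long run. The question presumes that the stored energy settles to a distribution in which the initial charge plays no role. For storage with self-discharge, Raeis, Burchard, and Liebeherr~\cite{RBL} justified this with a model called the {\it leakage queue}. In each time slot the queue loses a fraction $\gamma$ of its content, receives a random net charge (supply minus demand), and is truncated to the range between zero and the capacity~$C$.

We regard the convergence theorem \cite[Theorem~2]{RBL} as the main theorem of that work, since the steady-state analysis rests on it. It asserts that for $0<\gamma<1$ and an i.i.d.\ net charge of finite mean, the stored energy has a limit distribution that is the same for all initial states. Its proof also gives an exponential rate and covers $C=\infty$.

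The proofs that we know of first construct the steady state, either as a fixed point in a space of distributions or as the limit of an auxiliary sequence. In this paper we skip the construction. We write down the limiting distribution function as an infimum and check the definition of convergence. For $0<\gamma<1$, we obtain the following:
\begin{itemize}
\item The convergence theorem follows from one inequality, Eq.~\eqref{eq:key}. The net charge only has to be stationary, and its mean is needed only when $C=\infty$.
\item For an i.i.d.\ net charge of finite mean, the limit is the unique invariant distribution, and the rate bound of~\cite{RBL} holds with the same constant.
\item The backlog formula, the Gaussian limit, and the underflow bounds of~\cite{RBL} can each be proved by examining a single time slot. As in~\cite{RBL}, the last two require an i.i.d.\ net charge. The Gaussian limit concerns the system without truncation and requires a finite variance. The underflow bounds require an exponential moment and a mean net charge above $\gamma C$.
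\end{itemize}
Our contribution is the shorter route. We do not claim the theorems as new, and the ideas that we borrow are identified below.

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:model} sets up the model. The main proof is in Section~\ref{sec:convergence}. Section~\ref{sec:bounds}, which the main proof does not use, treats the Gaussian limit and the underflow bounds. Section~\ref{sec:evaluation} compares our proof with the earlier ones, and Section~\ref{sec:conclusions} concludes.

\section{Related Work}
\label{sec:related}

The proof in~\cite{RBL} applies Banach's fixed point theorem in the Kantorovich-Rubinstein metric.\footnote{A journal version appeared as~\cite{RBL20}. All theorem numbers and comments on proofs refer to the 2017 version~\cite{RBL}.} This method was used by Hutchinson~\cite{Hutchinson} for self-similar measures, and Iosifescu~\cite{Iosifescu} gave a contraction proof for general iterated random functions.

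The shortest earlier approach known to us is backward iteration, where the random maps are composed in reverse order so that the iterates converge almost surely. It was developed by Loynes~\cite{Loynes} for monotone maps, and by Letac~\cite{Letac} and Diaconis and Freedman~\cite{DF} for contracting maps. Stationary inputs are treated in~\cite{Loynes,Elton}, and \cite{Stenflo} is a survey. The convergence theorem, including its stationary version, can be obtained by these methods.

For $C=\infty$, the leakage queue is a reflected autoregressive process~\cite{BMR}. Its convergence goes back to Whitt~\cite{Whitt}, and is deduced from~\cite{DF} in \cite[Theorem~2]{BLMP}. The closest recent argument is that of Boxma, Kella, and Perry \cite[Sec.~3]{BKP}, for a recursion with one boundary. They use the counterpart of our Eq.~\eqref{eq:gap}, solve the recursion explicitly, and reverse the order of the inputs.

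Our proof takes the comparison with an initially empty queue from Lindley~\cite{Lindley} and Loynes~\cite{Loynes}. Identifying a limit as an infimum, by bounding the upper limit by each term in turn, is the device in the usual proof of Fekete's lemma on subadditive sequences.

The Gaussian limit is a discounted central limit theorem, proved by Gerber~\cite{Gerber} under a third moment assumption. We use a local form of the Fourier distance of~\cite{GTW}, which was applied to central limit theorems in~\cite{GJT}. For the underflow bounds we use the induction of Kingman~\cite{Kingman}, with the prefactor of Ross~\cite{Ross}.

\section{The Queueing Model}
\label{sec:model}

\subsection{Dynamics}

Fix a leakage ratio $0<\gamma<1$ and a capacity $0<C\le\infty$, and write $\bar\gamma=1-\gamma$ and $[x]^+=\max\{x,0\}$. The net charge in slot $n\ge1$ is $\delta(n)=a(n)-s(n)$, where $a(n)$ is the supply and $s(n)$ the demand. We write $\delta$ for a random variable distributed as $\delta(1)$, and $\eqd$ for equality in distribution. The stored energy evolves by
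\begin{equation}
B(n)=f_n\bigl(B(n-1)\bigr)\,,\qquad
f_n(y)=\min\bigl\{[\bar\gamma y+\delta(n)]^+,C\bigr\}\,.
\label{eq:rec}
\end{equation}
Truncation preserves order and does not increase distances. Hence
\begin{equation}
0\le f_n(y)-f_n(z)\le\bar\gamma\,(y-z)\qquad\text{for all real } y\ge z\,.
\label{eq:gap}
\end{equation}
In words, two queues with the same net charge keep their order, and their gap is multiplied by at most $\bar\gamma$ in each slot.

\subsection{The backlog formula}

The next formula is not needed later, but its proof takes only a few lines. Let $C<\infty$, put $C_0=B(0)$ and $C_m=C$ for $m>0$, and define
\[
A_m(n)=\max_{m\le j\le n}\Bigl\{C_m\bar\gamma^{n-m}\one_{j=m}
+\sum_{k=j+1}^n\bar\gamma^{n-k}\delta(k)\Bigr\}\,.
\]
Then \cite[Theorem~1]{RBL} states that $B(n)=\min_{0\le m\le n}A_m(n)$.

This is clear for $n=0$. For $m<n$, separating the term $j=n$ shows that $A_m(n)=[\bar\gamma A_m(n-1)+\delta(n)]^+$. A nondecreasing map commutes with a finite minimum, so the formula for $n-1$ gives $[\bar\gamma B(n-1)+\delta(n)]^+=\min_{m<n}A_m(n)$. Taking the minimum with $C=A_n(n)$ gives the formula for~$n$.

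\section{Stability and Convergence}
\label{sec:convergence}

In this section the net charge is stationary, that is, the joint distribution of $k$ consecutive terms does not depend on where they start. This includes the i.i.d.\ case. If $C=\infty$, we also assume that $\mu:=\E\bigl[[\delta]^+\bigr]$ is finite.

\subsection{Stability}
\label{subsec:stability}

For $1\le k\le n$, let $B_k(n)$ be the energy that would be stored at time $n$ had the storage been emptied at time $n-k$. It is a fixed function of the last $k$ net charges, so its cumulative distribution function (CDF) $F_k$ does not depend on~$n$. Define
\begin{equation}
F(x)=\inf_{k\ge1}F_k(x)\,.
\label{eq:F}
\end{equation}

The function $F$ is a CDF. It is nondecreasing and vanishes for $x<0$. It is right-continuous because $\inf_{y>x}$ and $\inf_k$ commute. If $C<\infty$, then $F(C)=1$. If $C=\infty$, then $B_k(k)\le\sum_{j=1}^k\bar\gamma^{k-j}[\delta(j)]^+$ has mean at most $\mu/\gamma$, and Markov's inequality gives $F(x)\ge1-\mu/(\gamma x)$ for $x>0$.

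\subsection{Convergence to steady state}

\begin{theorem}
\label{thm:main}
Let $0<\gamma<1$ and let the net charge be stationary. Assume that $0<C<\infty$, or that $C=\infty$ and $\E\bigl[[\delta]^+\bigr]<\infty$. Then, for every random initial state $0\le B(0)<\infty$, the stored energy $B(n)$ converges in distribution to a random variable $B$ whose CDF is $F$. In particular, the limit is the same for all initial states.
\end{theorem}

The initial state may have infinite mean and may depend on the net charge. The idea is that emptying the storage never increases its later content, while emptying it at time zero costs at most $\bar\gamma^nB(0)$ at time~$n$.

\begin{proof}
By Eq.~\eqref{eq:gap}, for $1\le k\le n$,
\[
B_k(n)\le B(n)\le B_n(n)+\bar\gamma^nB(0)\,.
\]
Since $F\le F_n$, it follows for every $x$ and every $\varepsilon>0$ that
\begin{equation}
F(x-\varepsilon)-\Pr\bigl(\bar\gamma^nB(0)>\varepsilon\bigr)
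\;\le\;\Pr\bigl(B(n)\le x\bigr)\;\le\;F_k(x)\,.
\label{eq:key}
\end{equation}
Let $n\to\infty$, and then take the infimum over $k$, to get
\[
F(x-\varepsilon)\le\liminf_{n\to\infty}\Pr\bigl(B(n)\le x\bigr)
\le\limsup_{n\to\infty}\Pr\bigl(B(n)\le x\bigr)\le F(x)\,.
\]
As $\varepsilon$ is arbitrary, $\Pr(B(n)\le x)\to F(x)$ wherever $F$ is continuous.
\end{proof}

This completes the proof of \cite[Theorem~2]{RBL} and of its extension to infinite capacity.

\subsection{Invariance and rate of convergence}

We next recover what~\cite{RBL} obtains as by-products of the fixed point argument. The rate is expressed there in the Kantorovich-Rubinstein distance
\[
d(X,Y)=\int_{-\infty}^\infty\bigl|\Pr(X\le x)-\Pr(Y\le x)\bigr|\,dx\,.
\]

\begin{corollary}
\label{cor:rate}
In Theorem~\ref{thm:main}, let the net charge be i.i.d. Then $F$ is the unique invariant distribution of Eq.~\eqref{eq:rec}. For every real-valued $B(0)$ independent of the net charge,
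\begin{equation}
d\bigl(B(n),B\bigr)\le\bar\gamma^n\,d\bigl(B(0),B\bigr)\,.
\label{eq:rate}
\end{equation}
\end{corollary}

The right-hand side is finite when $B(0)$ has finite mean, since Fatou's lemma, applied to the initially empty queue, gives $\E[B]\le\min\{C,\mu/\gamma\}$.

\begin{proof}
For the initially empty queue, the independent pair $(B(n-1),\delta(n))$ converges in distribution to an independent pair $(B,\delta)$. Eq.~\eqref{eq:rec} is continuous in this pair, so $F$ is invariant. Any invariant distribution can serve as the initial distribution in Theorem~\ref{thm:main}, and therefore equals~$F$.

For any two random variables on a common probability space,
\[
\E|X-Y|=\int_{-\infty}^\infty\E\bigl|\one_{X\le x}-\one_{Y\le x}\bigr|\,dx\ge d(X,Y)\,.
\]
Equality holds if $X$ and $Y$ are obtained by applying their quantile functions to the same uniform variable, because one of the events $\{X\le x\}$, $\{Y\le x\}$ then contains the other. Generate $B(0)$ and $\tilde B(0)\eqd B$ in this way, independently of the net charge, and feed both queues the same net charge. Then $\tilde B(n)\eqd B$, and Eq.~\eqref{eq:gap} gives
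\[
d\bigl(B(n),B\bigr)\le\E\bigl|B(n)-\tilde B(n)\bigr|
\le\bar\gamma^n\,\E\bigl|B(0)-\tilde B(0)\bigr|
=\bar\gamma^n\,d\bigl(B(0),B\bigr)\,.\qedhere
\]
\end{proof}

For an i.i.d.\ net charge of finite mean, the recursion without truncation is called the {\it reference system} in~\cite{RBL}. Its steady state is $B^r=\sum_{m\ge0}\bar\gamma^m\delta(m+1)$. If $B(0)$ is an independent copy of $B^r$, then $B(1)\eqd\min\{[B^r]^+,C\}$. The triangle inequality and Eq.~\eqref{eq:rate} give $d(B^r,B)\le d(B^r,B(1))+\bar\gamma\,d(B^r,B)$. All terms are finite, so
\[
d(B^r,B)\le\frac1\gamma\,\E\bigl[[-B^r]^++[B^r-C]^+\bigr]\,.
\]
This is \cite[Corollary~3]{RBL}, where the $B$ printed on the right-hand side should be read as~$B^r$.

\section{Probabilistic Bounds}
\label{sec:bounds}

We now prove Theorems~3 and~4 of~\cite{RBL}.

\subsection{Gaussian analysis}

\begin{theorem}
\label{thm:gauss}
Let the net charge be i.i.d.\ with a fixed distribution and $0<\Var[\delta]<\infty$. As $\gamma\to0$, the distribution of $Z=(B^r-\E[B^r])/\sqrt{\Var[B^r]}$ tends to the standard normal distribution.
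\end{theorem}

In place of an estimate for an infinite product, we use that $Z$ and the Gaussian satisfy nearly the same one-step equation.

\begin{proof}
Put $\beta=\sqrt{1-\bar\gamma^2}$, so that $\Var[B^r]=\Var[\delta]/\beta^2$. Let $\phi$ and $\chi$ be the characteristic functions of $Z$ and of $(\delta-\E[\delta])/\sqrt{\Var[\delta]}$, and let $g(t)=e^{-t^2/2}$. Splitting off the first term of $B^r$ gives $\phi(t)=\phi(\bar\gamma t)\chi(\beta t)$. Also, $g(t)=g(\bar\gamma t)g(\beta t)$. All factors have modulus at most one, so
\begin{equation}
|\phi(t)-g(t)|\le|\phi(\bar\gamma t)-g(\bar\gamma t)|+|\chi(\beta t)-g(\beta t)|\,.
\label{eq:fourier}
\end{equation}
For $T>0$, write $\|h\|_T=\sup_{0<|t|\le T}|h(t)|/t^2$. The characteristic function of a variable with mean zero and variance one lies within $t^2/2$ of~$1$, and equals $1-t^2/2+o(t^2)$ as $t\to0$. Hence $\|\phi-g\|_T\le1$, and $\|\chi-g\|_u\to0$ as $u\to0$. By Eq.~\eqref{eq:fourier},
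\[
\|\phi-g\|_T\le\bar\gamma^2\|\phi-g\|_T+\beta^2\|\chi-g\|_{\beta T}\,.
\]
Thus $\|\phi-g\|_T\le\|\chi-g\|_{\beta T}$, which tends to zero with $\gamma$. So $\phi\to g$ pointwise, and by L\'evy's continuity theorem this is equivalent to the claimed convergence.
\end{proof}

\subsection{Underflow analysis}

An underflow occurs when the demand cannot be met. In the steady state its probability is $p_u=\Pr(\bar\gamma B+\delta<0)$, with $\delta$ independent of~$B$.

\begin{theorem}
\label{thm:underflow}
Let the net charge be i.i.d.\ with finite mean, and let $\E[e^{-\theta_0\delta}]<\infty$ for some $\theta_0>0$. Suppose that $0<\gamma<1$ and $0<C<\E[\delta]/\gamma$. Then
\[
\theta^*=\sup\bigl\{\theta>0:\E[e^{\theta(\gamma C-\delta)}]\le1\bigr\}
\]
is positive, and $p_u\le e^{-\theta^*C}/\kappa$ holds with $\kappa=1$. If $\delta=a-s$ with independent supply $a$ and demand $s$, the bound also holds with
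\[
\kappa=\inf_{y:\,\Pr(s>y)>0}\E\bigl[e^{\theta^*(s-y)}\mid s>y\bigr]\,.
\]
For $\theta^*=\infty$, both bounds are read as $p_u=0$.
\end{theorem}

The proof shows that an exponential tail bound on the unused capacity is passed on from one slot to the next. It needs no backlog formula, martingale, or stopping time.

\begin{proof}
Let $\xi=\gamma C-\delta$ and $\xi(n)=\gamma C-\delta(n)$. As $\theta$ decreases from $\theta_0$ to $0$, the quotient $(e^{\theta\xi}-1)/\theta$ decreases to $\xi$. Since $\E[\xi]<0$, monotone convergence gives $\theta^*>0$. If $\theta^*=\infty$, then $\xi\le0$ almost surely, so $\delta>0$ and $p_u=0$. Otherwise, put $\theta=\theta^*$, and note that $\E[e^{\theta\xi}]\le1$ by Fatou's lemma.

Both choices of $\kappa$ are at least one and satisfy
\begin{equation}
\kappa\Pr(\xi>x)\le\E\bigl[e^{\theta(\xi-x)}\one_{\xi>x}\bigr]\qquad\text{for all real }x\,.
\label{eq:kappa}
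\end{equation}
For $\kappa=1$ this is obvious. For the second choice, condition on $a$ and set $y=x+a-\gamma C$, so that $s-y=\xi-x$. Eq.~\eqref{eq:kappa} also shows that $\kappa$ is finite.

Say that $D$ {\it obeys the tail bound} if $\Pr(D>x)\le e^{-\theta x}/\kappa$ for all $x\ge0$. If $D$ obeys the tail bound and is independent of $\xi$, then conditioning on $\xi$ and using Eq.~\eqref{eq:kappa} gives
\[
\Pr(D+\xi>x)\le\Pr(\xi>x)+\frac1\kappa\,\E\bigl[e^{\theta(\xi-x)}\one_{\xi\le x}\bigr]
\le\frac1\kappa\,\E\bigl[e^{\theta(\xi-x)}\bigr]\le\frac{e^{-\theta x}}{\kappa}\,.
\]
So $D+\xi$ and $[D+\xi]^+$ obey it as well.

Start the queue full, and let $D(n)=C-B(n)\ge0$. Then $D(0)=0$, and by Eq.~\eqref{eq:rec},
\[
D(n)\le[\bar\gamma D(n-1)+\xi(n)]^+\le[D(n-1)+\xi(n)]^+\,.
\]
By induction, every $D(n)$ obeys the tail bound. So does $D=C-B$, because Theorem~\ref{thm:main} implies $\Pr(D>x)\le\liminf_n\Pr(D(n)>x)$. Finally,
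\[
p_u=\Pr(\bar\gamma D+\xi>C)\le\Pr(D+\xi>C)\le e^{-\theta C}/\kappa\,.\qedhere
\]
\end{proof}

\section{Evaluation of the Proof}
\label{sec:evaluation}

The entire proof of Theorem~\ref{thm:main} consists of Eq.~\eqref{eq:gap}, the check that $F$ is a CDF, and the passage to the limit in Eq.~\eqref{eq:key}. The only outside fact is Markov's inequality, and only when $C=\infty$. We compare this with the earlier methods, each specialized to the leakage queue.

\begin{itemize}
\item {\bf Contraction~\cite{RBL}.} This requires four estimates for the metric $d$, the completeness of the space of distributions under $d$, Banach's theorem, and the fact that convergence in $d$ implies convergence in distribution. It also relies on independence. The proof of Theorem~\ref{thm:main} uses none of these.

\item {\bf Backward iteration~\cite{Loynes,Letac,DF,BKP}.} This also starts from Eq.~\eqref{eq:gap}, and also needs a moment bound when $C=\infty$. It then builds a second process, by reversing the inputs or extending them to negative times, proves that this process converges almost surely, and transfers the convergence back to $B(n)$. Eq.~\eqref{eq:key} replaces these three steps, and involves only the given net charges in their given order.

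\item {\bf Monotone distributions~\cite{Lindley}.} Here one proves that $F_k$ decreases in $k$, concludes that the initially empty queue converges, and treats other initial states in a second limit argument. This is the nearest relative of our proof. We never show that the $F_k$ are monotone, and one passage to the limit handles all initial states.
\end{itemize}

The saving over the first method is substantial. The saving over the other two is modest, since they are already short. It also has a price: our argument uses the order of the real line, and it does not produce the stationary sample path that Loynes' construction provides.

\section{Conclusions}
\label{sec:conclusions}

For a stationary net charge of finite mean and $0<\gamma<1$, the steady-state CDF of the leakage queue is the infimum of the CDFs of the initially empty queue, and convergence to it follows from a single inequality. This also covers the extension to stationary inputs suggested in~\cite{RBL}, as far as convergence is concerned. Our proofs of Eq.~\eqref{eq:rate}, the Gaussian limit, and the underflow bounds use independence. It would be useful to have equally short arguments for the last two when supply and demand are correlated over time.

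\end{document}
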